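# A Short Regret Analysis of the Sparsified Online Newton Method

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse preconditioners capture correlations between parameters at linear cost, but their inverses are dense, which makes them hard to analyze. Devvrit et al. proved that their tridiagonal Sparsified Online Newton (SONew) method has regret $\mathcal O(\sqrt n\,G_\infty D_2\sqrt T)$ by estimating the change in every entry of this inverse. In this paper, we give a short, self-contained proof of their theorem, with the same algorithm, parameters and assumptions. We write the dense inverse in terms of one bidiagonal matrix, which is linear in the gradient statistics and whose quadratic form can only grow. The entrywise analysis is then replaced by a three-term matrix identity. As a by-product, the dependence on the damping constant $\hat\epsilon$ improves from $\hat\epsilon^{-4}$ to $\hat\epsilon^{-1}\log(1+2/\hat\epsilon)$, which is the correct order for these parameters.

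## 1 Introduction

Preconditioned gradient methods multiply each gradient by a matrix learned from the gradients seen so far. For Adagrad [4] and the online Newton method [8], the inverse of this matrix increases in the Loewner order and has a simple expression, so the regret is easy to bound. The full-matrix versions of these methods, however, need memory quadratic in the number of parameters.

SONew, introduced by Devvrit, Duvvuri, Anil, Gupta, Hsieh and Dhillon [3], reaches linear cost by minimizing a LogDet objective over sparse preconditioners. Its main guarantee [3, Theorem 3.3] is an $\mathcal O(\sqrt T)$ regret bound for the tridiagonal pattern. The difficulty is to bound the one-step change of the inverse preconditioner in spectral norm, without losing a factor that depends on the dimension. The proof in [3] takes nine lemmas. It writes each entry of the inverse as a product along a path, perturbs the factors one at a time, bounds the correlations between neighboring coordinates away from one, and sums the resulting series along each row.

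In this paper, we show that these estimates can all be avoided. Split the statistics matrix into its diagonal and off-diagonal parts, $H=\Delta+U+U^\top$, and put $K=\Delta-U$. Our proof rests on two facts:

$$X^{-1}=\Delta\,(K^{-1}+K^{-\top})\,\Delta-\Delta,\qquad\qquad x^\top Kx\ \ge\ \epsilon\|x\|_2^2,$$

where $X$ is the preconditioner and $\epsilon$ is the damping parameter. Each takes a few lines to verify. The second gives $\|K^{-1}\|_2\le1/\epsilon$, so every factor in the first is bounded and changes slowly. The remaining term of the regret is handled by the standard be-the-leader argument [6, 9], which needs no formula for $X$. We use no lemma from [3].

## 2 Background

We write $\|A\|_2$ for the spectral norm, $A^{-\top}$ for $(A^{-1})^\top$, and $[T]$ for $\{1,\dots,T\}$. Following [3], $\mathcal G$ is the chain graph on $n$ vertices and $S_n(\mathcal G)^{++}$ is the convex set of symmetric positive definite tridiagonal matrices. The map $P_{\mathcal G}$ sets to zero the entries $(i,j)$ with $|i-j|>1$. Beyond elementary linear algebra, we use only that $-\log\det X$ is strictly convex on positive definite matrices, with gradient $-X^{-1}$.

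### 2.1 Tridiagonal SONew

In round $t$ of online convex optimization, the learner plays $w_t\in\mathbb R^n$, suffers a convex loss $f_t(w_t)$, and observes $g_t=\nabla f_t(w_t)$. The regret is

$$R_T=\sum_{t=1}^T\big(f_t(w_t)-f_t(w^*)\big).$$

Here $w^*$ may be any fixed point, in particular a minimizer of $\sum_t f_t$.

Given positive parameters $\epsilon$, $\lambda_t$ and $\eta$, tridiagonal SONew [3, Algorithm 1] starts from $H_0=\epsilon I$ and $w_1=0$, and computes

$$
\begin{aligned}
H_t&=H_{t-1}+P_{\mathcal G}(g_tg_t^\top)/\lambda_t,\\
X_t&=\operatorname*{arg\,min}_{X\in S_n(\mathcal G)^{++}}F_t(X),\qquad F_t(X)=-\log\det X+\operatorname{Tr}(XH_t),\\
w_{t+1}&=w_t-\eta X_tg_t .
\end{aligned}\tag{1}
$$

We write $Y_t=X_t^{-1}$. At $t=0$ the same minimization gives $X_0=I/\epsilon$ and $Y_0=\epsilon I$.

## 3 SONew through a Bidiagonal Matrix

This section states the results. Complete proofs are in Appendices A.1 and A.2.

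### 3.1 Inverting the preconditioner

**Theorem 3.1 (Explicit inverse of the tridiagonal preconditioner).** *Let $H=\Delta+U+U^\top$, where $\Delta$ is diagonal and $U$ is supported on the first superdiagonal. Suppose that $H_{jj}>0$ for all $j$ and $H_{jj}H_{j+1,j+1}>H_{j,j+1}^2$ for all $j<n$. Then $-\log\det X+\operatorname{Tr}(XH)$ has a unique minimizer $\hat X$ over $S_n(\mathcal G)^{++}$, and*

$$\hat X^{-1}=Z+Z^\top-\Delta,\qquad\text{where } Z=\Delta(\Delta-U)^{-1}\Delta. \tag{2}$$

Every $H_t$ in (1) satisfies the hypotheses, because each of its $1\times1$ and consecutive $2\times2$ principal blocks equals $\epsilon I$ plus a positive semidefinite matrix.

The sequence $Y_t$ need not be monotone. For $n=3$, formula (2) gives $(\hat X^{-1})_{13}=H_{12}H_{23}/H_{22}$. If this entry is nonzero, the gradient $(0,1,0)^\top$ changes it and leaves the $(1,1)$ entry fixed, so $Y_t-Y_{t-1}$ is indefinite. We therefore bound the norm of this difference.

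### 3.2 Regret bound analysis

The next theorem is [3, Theorem 3.3] with an explicit constant.

**Theorem 3.2 (Regret of tridiagonal SONew).** *Let $\hat\epsilon,G_\infty,D_2>0$, and run (1) with*

$$\epsilon=\hat\epsilon\,G_\infty\sqrt T,\qquad\lambda_t=G_\infty\sqrt t,\qquad\eta=\frac{D_2}{\hat\epsilon\sqrt n}.$$

*If $\|g_t\|_\infty\le G_\infty$ and $\|w_t-w^*\|_2\le D_2$ for all $t\in[T]$, then*

$$R_T\le\left(\frac{\hat\epsilon^2}{2}+\frac{(3\hat\epsilon+4)^2}{\hat\epsilon}+\frac{\log(1+2/\hat\epsilon)}{2\hat\epsilon}\right)\sqrt n\,G_\infty D_2\sqrt T .$$

*In particular, $R_T=\mathcal O(\sqrt n\,G_\infty D_2\sqrt T)$ for every constant $\hat\epsilon$.*

The proof splits the regret into an initial term, a term involving $Y_t-Y_{t-1}$, and the sum of the $g_t^\top X_tg_t$ (Lemma A.1). Formula (2) gives $\|Y_t-Y_{t-1}\|_2=\mathcal O(G_\infty/\sqrt t)$, which bounds the second term (Lemma A.2). The third is controlled by the growth of the minimum value of $F_t$ (Lemma A.3).

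For $\hat\epsilon\le1$, the constant above is $\mathcal O(\hat\epsilon^{-1}\log(1+2/\hat\epsilon))$, whereas the estimates in [3, Appendix A.2] give $\mathcal O(\hat\epsilon^{-4})$. Appendix A.3 shows that our order in $\hat\epsilon$ cannot be improved.

## 4 Related Work

The algorithm and the $\mathcal O(\sqrt T)$ theorem are due to Devvrit et al. [3], whose proof is the only earlier one we know. Both proofs start from the textbook regret decomposition [7].

Gupta, Koren and Singer [6] study preconditioners that minimize a potential over a set of matrices, including the LogDet potential. They bound the gradient term with the be-the-leader lemma of Kalai and Vempala [9]. Lemma A.3 is their argument with weights $1/\lambda_t$. In their examples the inverse preconditioners are monotone. Xie et al. [12] prove monotonicity for the Adagrad potential when the preconditioners come from a matrix algebra, and give numerical evidence that it fails for tridiagonal matrices. These analyses do not bound $Y_t-Y_{t-1}$ for SONew.

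The subproblem in (1) is dual to maximum determinant matrix completion, whose explicit solution is classical for banded and chordal patterns [5, 1]. Read entry by entry, (2) is the product formula of [3, Lemma A.2]. The identity (3) by which we verify it is a rescaled form of the standard factorization of the operator-valued Poisson kernel, familiar from proofs of von Neumann's inequality; see [2] and [10, Chapter 2].

Our contribution is Lemma A.2. Once the completion is written through $\Delta-U$, the positivity of that matrix's quadratic form gives a dimension-free perturbation bound directly, with no decay estimates.

## 5 Conclusions and Future Work

We have derived the regret bound of tridiagonal SONew from one matrix formula and three short lemmas, and determined its dependence on the damping constant. The result shares the limitations of the original theorem: 1) boundedness of the iterates is an assumption; 2) the parameters depend on $T$, $G_\infty$ and $D_2$; 3) only the chain graph is covered. It would be useful to find an equally simple analogue of (2) for other sparsity graphs.

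## A Supplementary material

### A.1 Solution of the LogDet subproblem

*Proof of Theorem 3.1.* Put $Y=Z+Z^\top-\Delta$ and $N=U\Delta^{-1}$. The power $N^k$ is supported on the $k$-th superdiagonal, so $N^n=0$. Since $\Delta-U=(I-N)\Delta$,

$$Z=(I-N)^{-1}\Delta=\Delta+U+N^2\Delta+N^3\Delta+\cdots .$$

Hence $P_{\mathcal G}(Y)=H$. Using $(I-N)Z=\Delta$, we also get

$$
\begin{aligned}
(I-N)\,Y\,(I-N)^\top&=\Delta(I-N)^\top+(I-N)\Delta-(I-N)\Delta(I-N)^\top\\
&=\Delta-N\Delta N^\top=:S .
\end{aligned}\tag{3}
$$

The matrix $S$ is diagonal, with $S_{jj}=H_{jj}-H_{j,j+1}^2/H_{j+1,j+1}>0$ for $j<n$ and $S_{nn}=H_{nn}>0$. Therefore $Y$ is invertible, and

$$\hat X:=Y^{-1}=(I-N)^\top S^{-1}(I-N)$$

is positive definite and tridiagonal. The gradient of the objective at $\hat X$ is $H-Y$. It vanishes on the three central diagonals, so it is orthogonal to every tridiagonal matrix. By strict convexity, $\hat X$ is the unique minimizer. ∎

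The last display is the factorization $LDL^\top$ that SONew computes [3, Theorem 3.1], with $L=(I-N)^\top$ and $D=S^{-1}$.

### A.2 Regret bound analysis

Assume the hypotheses of Theorem 3.2. Write $H_t=\Delta_t+U_t+U_t^\top$ as in Theorem 3.1, and set

$$\delta_t=G_\infty^2/\lambda_t=G_\infty/\sqrt t,\qquad\kappa=1+2/\hat\epsilon .$$

Each diagonal entry of $H_t$ starts at $\epsilon$ and increases by at most $\delta_t$ in round $t$. Thus

$$\sum_{t=1}^T\delta_t\le2G_\infty\sqrt T,\qquad\|\Delta_t\|_2\le\epsilon+2G_\infty\sqrt T=\kappa\epsilon\quad(0\le t\le T). \tag{4}$$

#### A.2.1 Decomposing the regret

**Lemma A.1 ([7]).** *With $u_t=w_t-w^*$,*

$$R_T\le\underbrace{\frac{\epsilon\|u_1\|_2^2}{2\eta}}_{T_1}+\underbrace{\frac1{2\eta}\sum_{t=1}^Tu_t^\top(Y_t-Y_{t-1})u_t}_{T_2}+\underbrace{\frac\eta2\sum_{t=1}^Tg_t^\top X_tg_t}_{T_3}.$$

*Proof.* By convexity of $f_t$ and the update $u_{t+1}=u_t-\eta X_tg_t$,

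$$2\eta\big(f_t(w_t)-f_t(w^*)\big)\le2\eta\,g_t^\top u_t=u_t^\top Y_tu_t-u_{t+1}^\top Y_tu_{t+1}+\eta^2g_t^\top X_tg_t .$$

Sum over $t$, add and subtract $u_1^\top Y_0u_1=\epsilon\|u_1\|_2^2$, and drop the term $-u_{T+1}^\top Y_Tu_{T+1}\le0$. ∎

#### A.2.2 Change in the inverse preconditioner

**Lemma A.2 (One-step change).** *For every $t\in[T]$, $\ \|Y_t-Y_{t-1}\|_2\le(2\kappa+1)^2\delta_t$.*

*Proof.* Put $K_t=\Delta_t-U_t$. Let $\Gamma_t$ be the diagonal matrix with diagonal $g_t$, and let $J$ have ones on the first superdiagonal and zeros elsewhere. The update of $H_t$ reads

$$\Delta_t-\Delta_{t-1}=\Gamma_t^2/\lambda_t,\qquad K_t-K_{t-1}=\Gamma_t(I-J)\Gamma_t/\lambda_t .$$

Since $\|J\|_2\le1$, these increments have norms at most $\delta_t$ and $2\delta_t$. For the same reason $z^\top(I-J)z\ge0$ for all $z$, so each increment of $K_t$ has a nonnegative quadratic form. As $K_0=\epsilon I$, we obtain

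$$\epsilon\|x\|_2^2\le x^\top K_tx\le\|x\|_2\|K_tx\|_2\quad\text{for all }x.$$

Hence $\|K_t^{-1}\|_2\le1/\epsilon$ for $0\le t\le T$.

Now change the three factors of $Z_t=\Delta_tK_t^{-1}\Delta_t$ one at a time:

$$
\begin{aligned}
Z_t-Z_{t-1}={}&(\Delta_t-\Delta_{t-1})K_t^{-1}\Delta_t\\
&-\Delta_{t-1}K_t^{-1}(K_t-K_{t-1})K_{t-1}^{-1}\Delta_t\\
&+\Delta_{t-1}K_{t-1}^{-1}(\Delta_t-\Delta_{t-1}).
\end{aligned}
$$

By (4), the three terms have norms at most $\kappa\delta_t$, $2\kappa^2\delta_t$ and $\kappa\delta_t$. Theorem 3.1 gives $Y_t=Z_t+Z_t^\top-\Delta_t$, so

$$\|Y_t-Y_{t-1}\|_2\le2(2\kappa^2+2\kappa)\delta_t+\delta_t=(2\kappa+1)^2\delta_t .\qquad∎$$

#### A.2.3 Upper bounding the gradient term

**Lemma A.3 (Be the leader [6, 9]).** $\ \sum_{t=1}^Tg_t^\top X_tg_t\le\lambda_T\,n\log\kappa$.

*Proof.* Since $X_t$ is tridiagonal and $X_{t-1}$ minimizes $F_{t-1}$,

$$g_t^\top X_tg_t/\lambda_t=F_t(X_t)-F_{t-1}(X_t)\le F_t(X_t)-F_{t-1}(X_{t-1}).$$

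By (4), $F_T(X_T)\le F_T\big(I/(\kappa\epsilon)\big)\le n\log(\kappa\epsilon)+n$, while $F_0(X_0)=n\log\epsilon+n$. Summing over $t$ gives $\sum_tg_t^\top X_tg_t/\lambda_t\le n\log\kappa$. The claim follows because the summands are nonnegative and $\lambda_t\le\lambda_T$. ∎

#### A.2.4 $\mathcal O(\sqrt T)$ regret

*Proof of Theorem 3.2.* Let $B=\sqrt n\,G_\infty D_2\sqrt T$. Using $\|u_t\|_2\le D_2$, the bounds (4), and Lemmas A.2 and A.3, the terms in Lemma A.1 satisfy

$$
\begin{aligned}
T_1&\le\frac{\epsilon D_2^2}{2\eta}=\frac{\hat\epsilon^2}{2}\,B,\\
T_2&\le\frac{D_2^2}{2\eta}\,(2\kappa+1)^2\cdot2G_\infty\sqrt T=\frac{(3\hat\epsilon+4)^2}{\hat\epsilon}\,B,\\
T_3&\le\frac\eta2\,G_\infty\sqrt T\;n\log\kappa=\frac{\log(1+2/\hat\epsilon)}{2\hat\epsilon}\,B .
\end{aligned}
$$

Adding the three bounds proves the theorem. ∎

### A.3 Additional remarks

Neither remark is used in the proof above.

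**The order in $\hat\epsilon$ is sharp.** Take $n=G_\infty=D_2=1$, $\hat\epsilon\le1$, and $T\ge\hat\epsilon^{-4}$ divisible by 4. Let $f_t=0$ for $t\le T/2$ and $f_t(w)=(-1)^tw$ for $t>T/2$. The losses sum to zero, so $w^*=0$ is a minimizer.

The nonzero steps alternate in sign and have decreasing lengths $\eta/H_t$. Hence $|w_t|\le\eta/\epsilon\le1$, and the hypotheses of Theorem 3.2 hold. For odd $t>T/2$, rounds $t$ and $t+1$ together cost $w_{t+1}-w_t=\eta/H_t$. Since $H_t$ is nondecreasing and $H_{T/2+k}\le\hat\epsilon\sqrt T+2k/\sqrt T$,

$$R_T\ge\frac\eta2\sum_{t>T/2}\frac1{H_t}\ge\frac{\sqrt T}{2\hat\epsilon}\sum_{k=1}^{T/2}\frac1{\hat\epsilon T+2k}\ge\frac{\sqrt T}{4\hat\epsilon}\log\Big(1+\frac1{3\hat\epsilon}\Big).$$

The last step compares the sum with an integral and uses $\hat\epsilon T\ge1$.

**The banded explicit solution.** The closed form for band size $b$ [3, Theorem 3.2] follows from the known separation of the objective over Cholesky columns; see [11, Theorem 2.1]. Let $I_j=\{j+1,\dots,j+b\}\cap[n]$, and assume that the principal block of $H$ on each set $\{j\}\cup I_j$ is positive definite.

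Gaussian elimination creates no entries outside the band. So the positive definite matrices of band size $b$ are exactly the products $LDL^\top$, with $D$ positive diagonal and $L$ unit lower triangular of band size $b$. Writing $v_j=L_{I_jj}$, the objective becomes

$$\sum_{j=1}^n\Big(-\log D_{jj}+D_{jj}\big(H_{jj}+2v_j^\top H_{I_jj}+v_j^\top H_{I_jI_j}v_j\big)\Big).$$

The summands share no variables. Minimizing each one first over $v_j$ and then over $D_{jj}$ gives

$$v_j=-H_{I_jI_j}^{-1}H_{I_jj},\qquad D_{jj}^{-1}=H_{jj}-H_{I_jj}^\top H_{I_jI_j}^{-1}H_{I_jj}>0 .$$
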